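# How Much Complementarity Can Learning from Mistakes Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that advises a human often compresses what it knows into a few categories, and its designer rarely sees what the human knows. We ask what share of the human's loss such advice is sure to remove, given the share $\Gamma$ that pooling all information would remove. We answer this question exactly for a Bayesian decision-maker whose private signal is affiliated with the algorithm's score and the outcome. For the three recommendations of McLaughlin and Spiess (yes, no, and silence), the answer is the solution $g\in(0,1)$ of $g(1+\ln(1/g))=\Gamma$. It is attained by a version of their learning-from-mistakes rule whose cutoffs cover a randomly drawn share of past mistakes. No rule does better in the worst case, even if its designer knows the full joint distribution, while any fixed value of their compliance parameter guarantees no improvement. Without silence, the guarantee falls by exactly one half. Measured against automation, binary recommendations guarantee no improvement and three-valued recommendations guarantee $g/2$. We also obtain the exact guarantee for every number of categories.

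## 1 Introduction

Much algorithmic advice is coarse. A screening tool may compute a detailed score for each applicant and then tell the hiring manager only to hire, not to hire, or nothing at all. The manager combines this message with what she learned in an interview. The designer of the tool can observe her past decisions and their consequences, but not the interviews.

McLaughlin and Spiess (2026) propose a way to design recommendations from such data. Their *learning-from-mistakes* rule recommends an action where unassisted decisions in the opposite direction are often wrong, and otherwise stays silent. How often is often enough depends on a parameter $\kappa$ that describes how selectively the human complies. Their maximin theorem takes $\kappa$ as given, and they point out that baseline data do not reveal which value works best. The theorem also does not compare the rule with what the human and the algorithm could achieve by sharing everything they know.

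This article makes that comparison. Suppose that pooling all information would remove a share $\Gamma$ of the human's loss. What share can three-valued recommendations guarantee? Can this guarantee be reached by learning from mistakes, and how much of it is due to the option of silence?

In Section 2, we set up the model. The decision-maker responds optimally to the rule in place, so both her compliance and her response to silence may change with the rule. Her private signal may be correlated with the algorithm's score.

In Section 3, we show that any fixed $\kappa$ can leave all of her loss in place, even when pooling would remove almost all of it. We therefore index cutoffs by their *coverage*, the share of baseline mistakes that they flag. Drawing the coverage at random gives a guarantee that requires no knowledge of the private signal.

In Section 4, we prove that this guarantee is the best possible for every number of messages, whether the benchmark is the human or the algorithm. If pooling would remove 90% of the human's loss, then three-valued recommendations guarantee about 59% and binary recommendations about 29%. A three-valued rule with no tuning parameter has expected loss at most the pooled loss plus $1/e$ times the unassisted loss, and this constant is optimal. In Section 5, we implement that rule from a finite sample.

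Our work belongs to a literature on the design of algorithmic assistance, which includes triage (Raghu et al., 2019), coarsened scores (Hoong and Dreyfuss, 2025), and disclosure policies estimated from experiments (Agarwal, Moehring, and Wolitzky, 2025). Donahue, Chouldechova, and Kenthapadi (2022) and Peng, Garg, and Kleinberg (2025) study when complementarity is possible at all. Alonso, Gan, and Hu (2026) derive guarantees for an expert who does not know the algorithm's rule. In our problem the expert knows the rule, and the designer is the one who lacks information.

With conditionally independent signals, our model is the two-sensor tandem of decentralized detection. That literature characterizes optimal quantizers for known distributions (Tsitsiklis, 1993) and bounds the largest losses from decentralization (Gül, 2025). We are not aware of an earlier exact guarantee in terms of the pooled and stand-alone losses, or of one attained without knowing the distribution of the second signal.

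Several ingredients come from elsewhere. Cutoffs defined by coverage appear in set-valued classification (Lei, 2014), and Noorani et al. (2026) calibrate prediction sets to recover what a human misses. With one cutoff per type of mistake, we reduce the design problem to robust monopoly pricing. The log-uniform lottery, the constant $1/e$, and the curve $g(1+\ln(1/g))$ are known in that setting (Neeman, 2003; Bergemann and Schlag, 2008; Carrasco et al., 2018). With more cutoffs, we use a randomly shifted grid and the delay equation behind Erlang's (1909) waiting-time formula. Related delay equations arise in randomized online pricing (Nekouyan et al., 2025). Our contributions are the reduction, the solution for any number of messages, and the information structures that show that no other rule can do better.

## 2 A Model of Recommendations to a Rational Decision-Maker

We use the binary-outcome model of McLaughlin and Spiess (2026) and describe it in terms of hiring.

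### 2.1 Decisions and Benchmarks

An applicant has ability $Y\in\{0,1\}$. The algorithm observes a real-valued score $X$, and the decision-maker observes a real-valued private signal $U$. A decision $D\in\{0,1\}$ incurs the loss
$$c_I\,\mathbf 1[Y=1,D=0]+c_{II}\,\mathbf 1[Y=0,D=1],\qquad c_I,c_{II}>0 .$$
We call the two events type-I and type-II mistakes.

A rule $f\in\mathcal F_k$ maps the score, and possibly independent noise, to a message $R$ that takes at most $k\ge2$ values. The decision-maker knows the rule and the distribution of $(Y,X,U)$. She minimizes expected loss given $(R,U)$, and we write $L(f)$ for the result.

We compare $L(f)$ with three losses:

- The unassisted decision $D^H$ is optimal given $U$ and has loss $L_H$.
- The automated decision $D^A=f^{\mathrm{auto}}(X)$ is optimal given $X$ and has loss $L_A$.
- The pooled decision is optimal given $(X,U)$ and has loss $L^*$.

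Ties are resolved in favor of hiring. For a benchmark $B\in\{H,A\}$, the rule *removes the share* $1-L(f)/L_B$ of the benchmark's loss, while pooling removes
$$\Gamma_B=1-L^*/L_B .$$
A rule achieves complementarity if it removes a positive share of the smaller benchmark loss. *Baseline data* means the distribution of $(Y,X,D^H)$. It determines $L_H$ and $L_A$, but not $L^*$.

### 2.2 Affiliated Information

No guarantee is possible without a restriction on information. Let $X$ and $U$ be independent and uniform on $N\geq 3$ values, with $Y=\mathbf 1[X=U]$ and equal costs. Pooling removes the entire loss. A message that covers two or more values of $X$ is useless, so $k$ messages remove a share of at most $k/N$. We exclude such cases with the condition of Milgrom and Weber (1982).

**Assumption 1 (Affiliation).** For every $x$ in the support of $X$, the distribution of $(Y,U)$ given $X=x$ has a strictly positive density $q_y(u\mid x)$ with respect to a fixed measure on the values of $U$. The function $\ln q_y(u\mid x)$ is supermodular in $(y,x,u)$.

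**Example 1 (Independent and overlapping signals).** Suppose that the two signals are independent given $Y$ and have positive, finite likelihood ratios. Then Assumption 1 holds once each signal, whatever its dimension, is replaced by its log-likelihood ratio. It also holds if, given $Y$, the signals are bivariate normal with means $Y\mu_X$ and $Y\mu_U$, unit variances, and correlation $r$, where $\mu_X,\mu_U>0$ and $0\le r<\min(\mu_X/\mu_U,\mu_U/\mu_X)$.

When constructing rules, we replace $X$ by its rank in the population, breaking ties at random. This makes $X$ uniform on $(0,1)$ and changes neither Assumption 1 nor the three losses.

## 3 Learning from Mistakes by Coverage

We first explain why the existing parametrization gives no guarantee of the kind we seek, and then replace it.

### 3.1 The Limits of a Fixed Compliance Parameter

The learning-from-mistakes rule $f^{\mathrm{LFM}}_\kappa$ checks a hire condition and a not-hire condition,
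$$
\begin{aligned}
\kappa c_I\,\mathbb P(Y=1,D^H=0\mid X=x)&\ge c_{II}\,\mathbb P(Y=0,D^H=0\mid X=x),\\
\kappa c_{II}\,\mathbb P(Y=0,D^H=1\mid X=x)&\ge c_I\,\mathbb P(Y=1,D^H=1\mid X=x).
\end{aligned}\tag{1}
$$
It stays silent when neither holds. The case $\kappa=1$ is triage.

**Proposition 1 (No guarantee from a fixed parameter).** *For all $\kappa\ge0$ and $\delta>0$, there is a distribution satisfying Assumption 1 with $L^*\le\delta L_H$ and*
$$L(f^{\mathrm{LFM}}_\kappa)=L(f^{\mathrm{auto}})=L_H .$$

The right-hand sides of (1) count all correct baseline decisions. These include decisions of which the human is so sure that no recommendation would move her. Such cases pose no risk, but enough of them will silence the rule.

### 3.2 Covering Baseline Mistakes

This suggests setting cutoffs from the mistakes alone. Fix a benchmark $B$ and split its loss by type of mistake, $L_B=L_B^I+L_B^{II}$. For a *coverage level* $p\in(0,1)$, define the cutoffs $s_I(p)$ and $s_{II}(p)$ by
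$$\mathbb P\big(X>s_I(p)\mid Y=1,D^B=0\big)=p,\qquad \mathbb P\big(X<s_{II}(p)\mid Y=0,D^B=1\big)=p .$$
If one type of mistake never occurs, we omit its cutoffs.

A *coverage rule* chooses finitely many levels for each type and reports the interval between consecutive cutoffs that contains $X$. When $B=A$, we add the threshold of $f^{\mathrm{auto}}$ to the cutoffs, so that the decision-maker always knows $D^B$. With $k$ messages, the total number of levels available is therefore
$$n=\begin{cases}k-1,&B=H,\\ k-2,&B=A.\end{cases}\tag{2}$$

Take $B=H$ and one level for each type. The rule then recommends hiring if only $X>s_I$ holds, recommends not hiring if only $X<s_{II}$ holds, and is silent otherwise. Up to ties, these are the conditions (1) with a separate $\kappa$ for each line. The only other change from $f^{\mathrm{LFM}}_\kappa$ is that we also stay silent when both conditions hold. Higher intervals are better news for every $U$, so the response satisfies the monotonicity assumption of McLaughlin and Spiess.

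**Proposition 2 (Gains from coverage).** *Under Assumption 1, there are nonincreasing functions $\gamma_I,\gamma_{II}:(0,1)\to[0,1]$ such that*
$$L_B-L^*=\sum_{\sigma\in\{I,II\}}L_B^\sigma\int_0^1\gamma_\sigma(p)\,dp,$$
*and such that every coverage rule $f$ with levels $p^\sigma_1<p^\sigma_2<\cdots$ satisfies*
$$L_B-L(f)\ \ge\sum_{\sigma\in\{I,II\}}L_B^\sigma\sum_i\,(p^\sigma_i-p^\sigma_{i-1})\,\gamma_\sigma(p^\sigma_i),\qquad p_0^\sigma=0 .$$

Pooling earns the area under an unknown decreasing curve, and a coverage rule earns at least the area of an inscribed staircase. With a single level $p$, this is the rectangle $p\,\gamma_\sigma(p)$, the revenue of a monopolist who charges $p$ and faces demand $\gamma_\sigma$. The proof asks little of the decision-maker. She need only read each message as the weakest evidence against the benchmark decision that could have produced it.

### 3.3 Drawing Coverage at Random

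Since the curves are unknown, we hedge across coverage levels. For $\rho>0$, set $\pi_\rho(t)=0$ for $t<0$ and
$$\pi_\rho(t)=1+\rho\int_{t-1}^t\pi_\rho(s)\,ds=\sum_{i=0}^{\lfloor t\rfloor}\frac{(-\rho(t-i))^i}{i!}\,e^{\rho(t-i)}\qquad\text{for }t\ge0 .\tag{3}$$
This function equals $e^{\rho t}$ on $[0,1]$ and is strictly increasing on $[0,\infty)$.

**Algorithm 1 (Random coverage).** Given $n\ge1$ and $\rho>0$:

1. Draw $T_I$ uniformly from $(0,1)$ and set $T_{II}=1-T_I$.
2. For each type $\sigma$, use the levels $\pi_\rho(T_\sigma+i)/\pi_\rho(n/2)$ for all integers $i\ge0$ with $T_\sigma+i<n/2$.
3. Announce and deploy the resulting coverage rule.

The draw is made once, before any decisions are taken. For three-valued recommendations and $B=H$, the two levels are simply $e^{-\rho(1-T_I)}$ and $e^{-\rho T_I}$.

**Theorem 1 (Guarantee from baseline data).** *Suppose that Assumption 1 holds and that $n\geq1$ is given by (2). The rule $f$ drawn by Algorithm 1 lies in $\mathcal F_k$ almost surely, and*
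$$\mathbb E\left[1-\frac{L(f)}{L_B}\right]\ \ge\ \frac1\rho\left(\Gamma_B-\frac1{\pi_\rho(n/2)}\right).$$

## 4 The Exact Guarantee and the Value of Silence

A designer who believes that $\Gamma_B\ge\Gamma$ can tune $\rho$ to this one number. For $\Gamma\in(0,1)$, define
$$G_n(\Gamma)=\max_{\rho>0}\ \frac1\rho\left(\Gamma-\frac1{\pi_\rho(n/2)}\right)\quad\text{for }n\ge1,\qquad G_0(\Gamma)=0 .$$
For $n\geq 1$ the maximum exists and is positive, since the objective tends to $-\infty$ as $\rho\to0$ and to zero from above as $\rho\to\infty$.

### 4.1 Optimality of Random Coverage

Our main result is that this guarantee cannot be improved, even by a designer who knows the full distribution and may use any rule.

**Theorem 2 (Exact guarantee).** *Fix the costs, $k\ge2$, $B\in\{H,A\}$, and $\Gamma\in(0,1)$, and let $n$ be given by (2). Let $\mathcal P$ be the set of distributions that satisfy Assumption 1 and have $\Gamma_B\ge\Gamma$. Then*
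$$\inf_{\mathbb P\in\mathcal P}\ \sup_{f\in\mathcal F_k}\left(1-\frac{L(f)}{L_B}\right)=G_n(\Gamma).$$
*The infimum is the same over those distributions in $\mathcal P$ that have finite support and conditionally independent signals, and for which $B$ is the strictly better benchmark. For $n\ge1$, Algorithm 1 with the maximizing $\rho$ removes at least $G_n(\Gamma)$ in expectation for every $\mathbb P\in\mathcal P$.*

In the worst case, then, the designer loses nothing by being limited to baseline data.

The worst-case distributions also explain the count in (2). When the human is the better benchmark, some scores are so uninformative that any message containing them must be ignored, which uses up one message. When the algorithm is better, some scores are so decisive that any message containing them must be obeyed, which uses up two.

### 4.2 Binary and Three-Valued Recommendations

**Proposition 3 (Closed forms).** *Let $g\in(0,1)$ solve $g(1+\ln(1/g))=\Gamma$. Then $G_2(\Gamma)=g$, attained at $\rho=\ln(1/g)$, and $G_1(\Gamma)=g/2$. Moreover, under Assumption 1 some three-valued rule satisfies*
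$$L(f)\le\sqrt{2\,L_H\,L^*},$$
*and the constant $2$ cannot be lowered.*

Silence therefore has an exact worst-case value. If the human is better than the algorithm, adding it to a binary recommendation doubles the guaranteed gain. If the algorithm is better, it raises the guaranteed gain from zero to $g/2$. In particular, under Assumption 1, three messages achieve complementarity whenever pooling does, and two messages need not.

### 4.3 A Rule without Tuning

The choice $\rho=1$ requires no belief about $\Gamma_B$.

**Proposition 4 (Minimax excess loss).** *Under Assumption 1 and for $n\geq1$, Algorithm 1 with $\rho=1$ satisfies*
$$\mathbb E[L(f)]\le L^*+\frac{L_B}{\pi_1(n/2)} .$$
*For every constant $C<1/\pi_1(n/2)$, there is a distribution satisfying Assumption 1 under which all $f\in\mathcal F_k$ have $L(f)>L^*+C L_B$.*

Table 1 collects the results.

| Messages $k$ | Guaranteed share of $L_H$ | Guaranteed share of $L_A$ | Excess loss over $L^*$, relative to $L_H$ | Excess loss over $L^*$, relative to $L_A$ |
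|:-:|:-:|:-:|:-:|:-:|
| 2 | $g/2$ | $0$ | $e^{-1/2}\approx0.607$ | $1$ |
| 3 | $g$ | $g/2$ | $e^{-1}\approx0.368$ | $0.607$ |
| 4 | $G_3(\Gamma)$ | $g$ | $0.273$ | $0.368$ |
| 5 | $G_4(\Gamma)$ | $G_3(\Gamma)$ | $0.214$ | $0.273$ |

*Table 1: Worst-case performance by number of messages. Here $\Gamma$ is the share of the relevant benchmark's loss that pooling removes.*

## 5 Choosing Cutoffs from Data

The three-valued rule can be implemented without estimating any conditional probability. Suppose that the designer observes the scores of $m\geq1$ independently sampled human mistakes of each type. Let $r$ be the smallest positive integer with $\sum_{i=r}^m1/i\le1$. For each type, draw a rank so that each $i\in\{r,\dots,m\}$ has probability at least $1/i$. Use the score of that rank as the cutoff, counting from the top for type-I mistakes and from the bottom for type-II mistakes.

**Proposition 5 (Finite samples).** *Under Assumption 1, the resulting three-valued rule satisfies*
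$$\mathbb E[L(f)]\ \le\ L^*+\frac r{m+1}\,L_H\ \le\ L^*+\left(\frac1e+\frac2{m+1}\right)L_H,$$
*where the expectation is over the sample and the ranks.*

One past mistake of each type already gives the bound $L^*+L_H/2$.

Type-I mistakes are often unobserved, because the ability of a rejected applicant is never revealed. If the signals are conditionally independent, good applicants have the same score distribution whether or not they were hired. The scores of good hires can then stand in for those of type-I mistakes, and the rule needs outcomes only for hired applicants.

## 6 Conclusion

We have determined how much of the gain from pooling human and algorithmic information a coarse recommendation can guarantee. Learning from mistakes attains this guarantee once its cutoffs are set by the share of mistakes they cover.

The results have two limitations. They concern a decision-maker who shares the designer's objective and understands the rule, and they offer no protection against blind compliance. In addition, the worst-case distributions have extreme likelihood ratios and benchmarks of very different quality. We have not determined the exact guarantee when the ratio $L_H/L_A$ is also prescribed.

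## Appendix

## A Proofs

We begin with the construction behind Proposition 1 and Theorem 2.

**Lemma 1 (Worst-case signals).** *Let $N\ge2$, and let $(\alpha_2,\dots,\alpha_N)$ and $(\beta_1,\dots,\beta_{N-1})$ be positive probability vectors. For $\mathcal I\subseteq\{1,\dots,N-1\}$, put*
$$\Phi_N(\mathcal I)=\sum_{i,l}\alpha_i\beta_l\,\mathbf 1[\,l\le t<i\text{ for some }t\in\mathcal I\,].$$
*Fix $B$ and $k$, with $n$ given by (2). There are finitely supported distributions, indexed by $M$, that satisfy Assumption 1, have conditionally independent signals, and have $\Gamma_B\to\sum_{l<i}\alpha_i\beta_l$ as $M\to\infty$. For all large $M$, the benchmark $B$ is the strictly better one, and every $f\in\mathcal F_k$ satisfies*
$$1-\frac{L(f)}{L_B}\le\max_{|\mathcal I_1|+|\mathcal I_2|\le n}\frac{\Phi_N(\mathcal I_1)+\Phi_N(\mathcal I_2)}2 .$$

*Proof.* Choose the prior so that $c_I\mathbb P(Y=1)=c_{II}\mathbb P(Y=0)$, and set $\alpha_1=\beta_N=1/M$ with $M>1$. Let $V$ and $W$ take values in $\{\pm1,\dots,\pm N\}$ and be independent given $Y$. For $1\le i,l\le N$, let
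$$
\begin{aligned}
\mathbb P(V=i\mid Y=1)&=\alpha_i/Z_V,&\quad \mathbb P(V=-i\mid Y=1)&=\alpha_iM^{-4i}/Z_V,\\
\mathbb P(W=l\mid Y=1)&=\beta_lM^{4l+2}/Z_W,& \mathbb P(W=-l\mid Y=1)&=\beta_l/Z_W,
\end{aligned}
$$
where $Z_V$ and $Z_W$ are normalizing constants. Given $Y=0$, use the same probabilities with the signs of $V$ and $W$ reversed. Both likelihood ratios are increasing, so Assumption 1 holds for either assignment of the signals. Take $(X,U)=(V,W)$ if $B=H$ and $(X,U)=(W,V)$ if $B=A$. In both cases $D^B=\mathbf 1[W>0]$.

Measure losses in units of $c_I\mathbb P(Y=1)/(Z_VZ_W)$. We have $Z_V\ge1$, $Z_V\to1$, and $Z_W\ge M^{4N+1}$. Hence $L_B=2Z_V(1+1/M)$ is at least $2$ and tends to $2$. The other benchmark has loss $2Z_W\sum_i\alpha_iM^{-4i}\ge2M^{4N-4}$, which tends to infinity.

Consider departing from $D^B$ in a single cell $(V,W)$. In the cells $(i,-l)$ and $(-i,l)$, the gain is
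$$\alpha_i\beta_l\big(1-M^{4(l-i)+2}\big).$$
Call these cells *profitable* if $l<i$. Their gains are then positive, at most $\alpha_i\beta_l$, and tend to $\alpha_i\beta_l$. In all other cells the gain tends to $-\infty$:

- If $l=i$, at most one of $\alpha_i,\beta_l$ depends on $M$, so $\alpha_i\beta_lM^2\to\infty$.
- If $l>i$, then $\alpha_i\beta_l\ge M^{-2}$ for large $M$, and the exponent is at least $6$.
- In the cells $(i,l)$ and $(-i,-l)$, the gain is $\alpha_i\beta_l(M^{-4i}-M^{4l+2})$, and the same bound applies.

This gives the limit of $\Gamma_B$. The profitable cells together yield at most $2$. So for large $M$, any decision function that is no worse than $D^B$ departs from it only in profitable cells.

It suffices to consider deterministic rules, since revealing the rule's noise can only help the decision-maker. We may also assume $L(f)\le L_B$. Identify each message with the set $Q$ of scores that produce it.

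Suppose that $B=H$. If the decision-maker departs after $Q$ when $W=-l$, she does so for every $V\in Q$, and hence $Q\subseteq\{l+1,\dots,N\}$. With $t=\min Q-1$, all departures after $Q$ then lie in cells $(i,-l')$ with $l'\le t<i$. Departures at positive $W$ are symmetric and require $Q$ to be negative. The message that contains $V=1$ allows no departure. At most $k-1$ messages remain.

Suppose that $B=A$. No departure occurs at $V=1$, so all scores in a message $Q$ have the same sign, say negative. With $t=\max_{w\in Q}|w|$, a departure after $Q$ requires $V>t$. All such departures therefore lie in cells $(i,-l)$ with $l\le t<i$. The messages that contain $W=N$ and $W=-N$ are distinct and allow no departure. At most $k-2$ messages remain.

In either case, collect the values $t$ for departures toward hiring in $\mathcal I_1$ and those for departures toward not hiring in $\mathcal I_2$. Then $|\mathcal I_1|+|\mathcal I_2|\le n$, and the gain is at most $\Phi_N(\mathcal I_1)+\Phi_N(\mathcal I_2)$. Dividing by $L_B\ge2$ completes the proof. ∎

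**Proof of Proposition 1.** Use Lemma 1 with $B=H$ and $N=2$, so that $\Gamma_H\to1$. For every score $x$,
$$\frac{c_I\,\mathbb P(Y=1,D^H=0\mid X=x)}{c_{II}\,\mathbb P(Y=0,D^H=0\mid X=x)}\le M^{8}\,\frac{1+1/M}{M^6+M^9}\le\frac2M .$$
For $M>2\kappa$, the first condition in (1) thus never holds, and by symmetry neither does the second. So $f^{\mathrm{LFM}}_\kappa$ is always silent. Each message of $f^{\mathrm{auto}}=\mathbf 1[V>0]$ contains $V=1$ or $V=-1$. These scores belong to no profitable cell, so for large $M$ neither message leads to a departure. ∎

**Proof of Proposition 2.** Define
$$\omega(x,u)=1-\frac{c_{II}\,q_0(u\mid x)}{c_I\,q_1(u\mid x)} .$$
By Assumption 1, $\omega$ is less than one and nondecreasing in both arguments. For any set $\mathcal U_0$ of positive measure, the density proportional to $q_1(u\mid x)\mathbf 1[u\in\mathcal U_0]$ increases with $x$ in the likelihood-ratio order, and hence stochastically. The mean of $\omega(x,\cdot)$ under this density is
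$$1-\frac{c_{II}\,\mathbb P(Y=0,U\in\mathcal U_0\mid X=x)}{c_I\,\mathbb P(Y=1,U\in\mathcal U_0\mid X=x)},$$
which is therefore nondecreasing in $x$. This confirms that $f^{\mathrm{auto}}$ and the conditions (1) are given by thresholds.

The event $\{D^B=0\}$ has the form $\{X\in\mathcal X_0,\,U\in\mathcal U_0\}$. Suppose that it has positive probability (otherwise set $\gamma_I=0$), and write $\mathbb E_I$ for the expectation given a type-I mistake. Let $E\subseteq\{D^B=0\}$ be an event determined by $(X,U)$. Switching to hiring on $E$ reduces the loss by
$$c_I\,\mathbb P(Y=1,E)-c_{II}\,\mathbb P(Y=0,E)=L_B^I\;\mathbb E_I[\omega(X,U)\mathbf 1_E].$$

Let $h(x)=\mathbb E_I[\omega(x,U)_+\mid X=x]\in[0,1]$. For $x'\ge x$ in $\mathcal X_0$,
$$h(x')\ \ge\ \mathbb E_I\big[\omega(x',U)\,\mathbf 1[\omega(x,U)>0]\ \big|\ X=x'\big]\ \ge\ \mathbb E_I[\omega(x,U)_+\mid X=x']\ \ge\ h(x).\tag{4}$$
The second inequality uses monotonicity of $\omega$ in the score. The third uses its monotonicity in $u$ and the stochastic ordering above.

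Set $\gamma_I(p)=h(s_I(p))$, which is nonincreasing by (4). If $p$ is uniform, then $s_I(p)$ has the distribution of $X$ given a type-I mistake. The gain from pooling on $\{D^B=0\}$ is therefore $L^I_B\,\mathbb E_I[h(X)]=L_B^I\int_0^1\gamma_I$.

Now consider the following response on $\{D^B=0\}$, where $s_I(0)=\infty$. If $s_I(p_i^I)<X\le s_I(p^I_{i-1})$, hire exactly when $\omega(s_I(p^I_i),U)>0$. If $X$ lies in none of these intervals, do not hire. The $i$th interval has probability $p_i^I-p_{i-1}^I$ given a type-I mistake. By (4), this response gains at least $L_B^I\sum_i(p_i^I-p_{i-1}^I)\gamma_I(p_i^I)$.

The map $(Y,X,U)\mapsto(1-Y,-X,-U)$ preserves Assumption 1. Applying it, and exchanging the two costs and the two decisions, gives $\gamma_{II}$ and a response on $\{D^B=1\}$. The two responses act on disjoint events. Since $(R,U)$ determines $D^B$ and the position of $X$ relative to every cutoff, the decision-maker can use both. Her optimal response does at least as well. ∎

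In the remaining proofs, we write $j=n/2$ and $\pi=\pi_\rho$. By (3), for $t>0$ with $t\ne1$,
$$\pi'(t)=\rho\,\big(\pi(t)-\pi(t-1)\big).\tag{5}$$
This derivative is positive on $(0,1)$ and just to the right of $1$, and it is continuous on $(1,\infty)$. At a first zero $t>1$ we would have $\pi(t)=\pi(t-1)$, although $\pi$ is strictly increasing on $[0,t]$. So the derivative is positive throughout.

**Proof of Theorem 1.** Algorithm 1 uses $\lceil j-T_I\rceil+\lceil j-1+T_I\rceil$ levels. Almost surely, the two arguments are non-integers whose sum is $n-1$, so the total is $n$.

For type $\sigma$, the levels are $\pi(t)/\pi(j)$ for $t\in(T_\sigma+\mathbb Z)\cap(0,j)$. The level preceding $\pi(t)/\pi(j)$ is $\pi(t-1)/\pi(j)$, which correctly equals zero for the first level. Since $T_\sigma$ is uniform, the inner sum in Proposition 2 has expectation
$$\int_0^j\frac{\pi(t)-\pi(t-1)}{\pi(j)}\,\gamma_\sigma\!\left(\frac{\pi(t)}{\pi(j)}\right)dt=\frac1\rho\int_{1/\pi(j)}^1\gamma_\sigma(p)\,dp\ \ge\ \frac1\rho\left(\int_0^1\gamma_\sigma(p)\,dp-\frac1{\pi(j)}\right).$$
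Here we used (5) and $\gamma_\sigma\le1$. Multiplying by $L_B^\sigma$, summing over $\sigma$, and dividing by $L_B$ gives the claim. ∎

The next lemma identifies a curve against which the grids of Algorithm 1 are optimal.

**Lemma 2 (An extremal random interval).** *Let $n\ge1$. Let $S$ and $j-S'$ be independent, each with distribution function $\pi(t)/\pi(j)$ on $[0,j]$, and put $\Gamma(\rho)=\mathbb P(S\le S')$. For finite $\mathcal T\subseteq[0,j]$, let*
$$\Phi(\mathcal T)=\mathbb P(S\le t\le S'\text{ for some }t\in\mathcal T).$$
*If $|\mathcal T_1|+|\mathcal T_2|\le n$, then*
$$\frac{\Phi(\mathcal T_1)+\Phi(\mathcal T_2)}2\le\frac1\rho\left(\Gamma(\rho)-\frac1{\pi(j)}\right).$$
*As $\rho$ varies, $\Gamma(\rho)$ takes every value in $(0,1)$.*

*Proof.* The only atoms are $S=0$ and $S'=j$, each of mass $1/\pi(j)$. By (5), the densities of $S$ and $S'$ on $(0,j)$ are
$$a(t)=\rho\,\mathbb P(t-1<S\le t),\qquad b(t)=\rho\,\mathbb P(t\le S'<t+1).$$

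Call the interval $[S,S']$ *short* if $S\le S'<S+1$ and *long* if $S'\ge S+1$. Let $\lambda$ be the probability that it is long, and let $\mu(t)$ be the probability that it is short and contains $t$. For a short interval, the indicator of containing $t$ is $\mathbf 1[S\le t]-\mathbf 1[S'<t]$. Hence, for $0\le t<t'\le j$,
$$
\begin{aligned}
\mu(t')-\mu(t)&=\mathbb P(\text{short},\,t<S\le t')-\mathbb P(\text{short},\,t\le S'<t')\\
&=\int_t^{t'}a(s)\frac{b(s)}\rho\,ds-\int_t^{t'}b(s)\frac{a(s)}\rho\,ds=0 .
\end{aligned}
$$
So $\mu$ is constant on $[0,j]$, and
$$\Phi(\mathcal T)\le\lambda+\mu\,|\mathcal T| .\tag{6}$$
The left-hand side of the claim is thus at most $\lambda+\mu j$.

A grid $\mathcal G=(T+\mathbb Z)\cap[0,j]$ meets every long interval, and it meets each short interval at most once. So (6) holds with equality for $\mathcal G$. For uniform $T$ we have $\mathbb E|\mathcal G|=j$, and therefore $\mathbb E\,\Phi(\mathcal G)=\lambda+\mu j$. On the other hand, conditioning on the first grid point at or after $S$ gives
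$$\Phi(\mathcal G)=\sum_{t\in\mathcal G}\mathbb P(t-1<S\le t)\,\mathbb P(S'\ge t).$$
Taking expectations,
$$\lambda+\mu j=\frac1\rho\int_0^ja(t)\,\mathbb P(S'\ge t)\,dt=\frac{\mathbb P(0<S\le S')}\rho=\frac1\rho\left(\Gamma(\rho)-\frac1{\pi(j)}\right).$$

This identity and (3) also show that $\Gamma(\rho)$ is continuous. As $\rho\to0$, we have $\Gamma(\rho)\ge1/\pi(j)\to1$. Since $j\ge1/2$, restricting the integral in (3) to $[j-1/4,j]$ gives $\pi(j)\ge\rho\,\pi(j/2)/4$. Thus
$$\Gamma(\rho)\le\mathbb P(S\le j/2)+\mathbb P(S'\ge j/2)=\frac{2\pi(j/2)}{\pi(j)}\le\frac8\rho,$$
which tends to zero as $\rho\to\infty$. ∎

**Proof of Theorem 2.** Let $n\ge1$. Theorem 1 shows that Algorithm 1 removes at least $G_n(\Gamma)$ in expectation, so some realization does as well. This gives the lower bound on the infimum.

For the upper bound, fix $\rho$ and take $S,S'$ from Lemma 2. Partition $[0,j]$ into consecutive intervals $J_1,\dots,J_{N-1}$ of equal length, and set
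$$\beta_l=\mathbb P(S\in J_l),\qquad \alpha_{l+1}=\mathbb P(S'\in J_l).$$
These are positive probability vectors. The sum $\sum_{l<i}\alpha_i\beta_l$ lies between $\mathbb P(S\le S')$ and $\mathbb P(S\le S'+j/(N-1))$, so it tends to $\Gamma(\rho)$.

Given $\mathcal I$ with $|\mathcal I|\le n$, let $\mathcal T$ consist of the midpoints of the intervals $J_t$ for $t\in\mathcal I$. Then $\Phi_N(\mathcal I)$ is the probability that, for some $t\in\mathcal I$, the point $S$ lies in or before $J_t$ and $S'$ lies in or after $J_t$. If this happens and $[S,S']$ misses the midpoint of $J_t$, then $S$ is in the right half of $J_t$ or $S'$ is in its left half. These events exclude the atoms, and the densities are at most $\rho$. Therefore
$$\Phi_N(\mathcal I)\le\Phi(\mathcal T)+\frac{n\rho j}{N-1}.$$

Apply Lemmas 1 and 2, choosing first $N$ and then $M$ large. We obtain distributions of the restricted kind along which
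$$\Gamma_B\to\Gamma(\rho),\qquad \limsup\ \sup_{f\in\mathcal F_k}\left(1-\frac{L(f)}{L_B}\right)\le\frac1\rho\left(\Gamma(\rho)-\frac1{\pi(j)}\right).\tag{7}$$

Given $\Gamma'\in(\Gamma,1)$, choose $\rho$ with $\Gamma(\rho)=\Gamma'$. The distributions in (7) eventually lie in $\mathcal P$, so the infimum is at most $G_n(\Gamma')$. As a finite-valued maximum of affine functions, $G_n$ is convex and hence continuous on $(0,1)$. Letting $\Gamma'\downarrow\Gamma$ proves the claim.

If $n=0$, then $B=A$ and $k=2$, and sending $f^{\mathrm{auto}}$ removes a nonnegative share. For the upper bound, apply Lemma 1 with $N=2$. Then $\Gamma_A\to1$, and no binary rule removes a positive share. ∎

**Proof of Proposition 3.** For $n=2$, the objective is $(\Gamma-e^{-\rho})/\rho$. Its derivative has the sign of $(1+\rho)e^{-\rho}-\Gamma$, which decreases strictly from $1-\Gamma$ to $-\Gamma$. At the root, $g=e^{-\rho}$ solves $g(1+\ln(1/g))=\Gamma$, and the objective equals $g$. For $n=1$, the objective is $(\Gamma-e^{-\rho/2})/\rho$, which is half the previous objective evaluated at $\rho/2$.

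With $z=1-g$, we have
$$1-\Gamma=z+(1-z)\ln(1-z)=\sum_{i\ge2}\frac{z^i}{i(i-1)}\ge\frac{z^2}2 .$$
Taking $\Gamma=\Gamma_H$ shows that some three-valued rule has $L(f)\le zL_H\le\sqrt{2L_HL^*}$. The case $\Gamma_H=0$ is trivial. Since $z^2/(1-\Gamma)\to2$ as $\Gamma\to1$, Theorem 2 rules out any smaller constant. ∎

**Proof of Proposition 4.** We have $(L(f)-L^*)/L_B=\Gamma_B-(1-L(f)/L_B)$. The first claim is then Theorem 1 with $\rho=1$, and the second is (7) with $\rho=1$. ∎

**Proof of Proposition 5.** For either type, the coverage $p$ of the score with rank $i$ is the $i$th smallest of $m$ independent uniform variables. Its density is $i\binom mi p^{i-1}(1-p)^{m-i}$. Each rank $i\ge r$ has probability at least $1/i$, so
$$\mathbb E[p\,\gamma_\sigma(p)]\ \ge\ \int_0^1\gamma_\sigma(p)\sum_{i=r}^m\binom mi p^i(1-p)^{m-i}\,dp\ \ge\ \int_0^1\gamma_\sigma(p)\,dp-\frac r{m+1}.$$
The last step uses $\gamma_\sigma\le1$ and the fact that each of the $r$ omitted binomial terms integrates to $1/(m+1)$. Proposition 2 now gives the first inequality.

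For the second, the sum of $1/i$ over $\lceil m/e\rceil<i\le m$ is at most $\ln(m/\lceil m/e\rceil)\le1$. Hence $r\le\lceil m/e\rceil+1\le m/e+2$. ∎
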